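# Improving the Matrix Cube Theorem Requires LMIs of Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Cube Theorem approximates a semi-infinite LMI with $K$ norm-bounded perturbation blocks by an LMI of polynomial size. The approximation is tight within a factor $\vartheta(d)$, where $d$ is the size of the largest repeated scalar block. We show that for every fixed $d$ and $\theta<\vartheta(d)$, every $\theta$-tight LMI approximation of an explicit instance has size $2^{\Omega(K)}$. Up to the constant in the exponent, this is the cost of listing all vertices of the cube. The bound needs no complexity assumption and allows arbitrary auxiliary variables and real coefficients. Similar bounds hold for every fixed type of perturbation block, real or complex. They also show that the factors $\pi/2$ and $4/\pi$ are optimal among LMIs of subexponential size, both for convex quadratic maximization over the cube and for suitable interval Lyapunov inequalities. The proof combines a new construction with a recent rank bound of Pelleriti and Pokutta.

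1. Semi-infinite LMIs and the size of their approximations
   - Setting and examples
   - Complexity status
   - Results
2. Bounding the size of tight approximations from below
3. Applications
4. The complex case

## 1. Semi-infinite LMIs and the size of their approximations

### 1.1. Setting and examples

Consider the constraint

$$\mathcal A_0(x)+\rho\sum_{k=1}^K\big[L_k^T\Delta_kR_k(x)+R_k^T(x)\Delta_k^TL_k\big]\succeq0\qquad\forall(\Delta_k:\|\Delta_k\|\le1).\tag{R[ρ]}$$

Here $\mathcal A_0$ and $R_k$ are affine in $x$. Each block $\Delta_k$ is declared either *full* or *scalar*, the latter meaning $\Delta_k=\delta_kI$. Write $\mathcal X[\rho]$ for the solution set.

**Definition.** A *representation of size $s$* of a set $\mathcal Y$ is a description $\mathcal Y=\{x:\exists u:\ S(x,u)\succeq0\}$, where $S$ is an affine map into the real symmetric $s\times s$ matrices. The coefficients and the dimension of $u$ are unrestricted, and linear equations may be added at no cost. The representation is a *$\theta$-tight approximation* if

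$$\mathcal X[\theta]\subset\mathcal Y\subset\mathcal X[1].$$

This is the notion of [3], required only at the level $\rho=1$.

The Matrix Cube Theorem (MCT) of Ben-Tal, Nemirovski and Roos [1, 2, 3] gives an approximation of polynomial size that is tight within

$$\vartheta(d)=\frac{\sqrt\pi\,\Gamma(1+d/2)}{\Gamma((1+d)/2)},\qquad\vartheta(1)=\frac\pi2,\quad\vartheta(2)=2,\quad\vartheta(d)\sim\sqrt{\pi d/2}.$$

Here $d$ is the size of the largest scalar block, and $d=1$ if all blocks are full. The closed form is from [4, Theorem 1.2].

We ask how large an LMI must be to do better. It suffices to study one family of examples.

**Example: a free nominal matrix.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A *block type* is a nonempty compact set $\mathcal P=-\mathcal P\ne\{0\}$ of Hermitian $\ell\times\ell$ matrices over $\mathbb F$. Take the whole nominal matrix $A$ as the design variable:

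$$A+\rho\,\mathrm{Diag}\{P_1,\dots,P_K\}\succeq0\qquad\forall P_1,\dots,P_K\in\mathcal P.\tag{C[ρ]}$$

With $\varphi(u)=\max_{P\in\mathcal P}u^*Pu$, this says that

$$\xi^*A\xi\ge\rho\sum_k\varphi(\xi_k)\qquad\forall\xi=(\xi_1,\dots,\xi_K).$$

The *norm-bounded types* consist of the matrices $\begin{bmatrix}0&\Delta\\\Delta^*&0\end{bmatrix}$, where $\Delta$ runs over the full or the scalar $d\times d$ contractions. For the real norm-bounded types, (C[ρ]) is an instance of (R[ρ]).

### 1.2. Complexity status

- Helton, Klep, McCullough and Schweighofer [4] proved that $\vartheta(d)$ is the exact worst-case factor of the particular system used in the MCT. This leaves room for other LMIs, such as those given by polynomial certificates [5].
- Briët, Regev and Saket [7] proved that it is NP-hard to beat Nesterov's factor $\pi/2$ [6] for convex quadratic maximization over the cube, and likewise $4/\pi$ over $\mathbb C$. Bandeira, Kunisky and Wein [8] gave evidence that related random certification problems need nearly exponential time. Neither result gives an unconditional bound on the size of LMIs.
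- Lee, Raghavendra and Steurer [9] proved superpolynomial lower bounds for semidefinite relaxations of constraint satisfaction problems. Kothari and Lin [10] and Pelleriti and Pokutta [11] strengthened these to nearly exponential and exponential bounds, for instance for beating a random assignment in Max-3-XOR.

We know of no earlier exponential size bound that reaches the factors of the MCT, even for $d=1$.

### 1.3. Results

Throughout, $C$, $c$ and $O(1)$ denote positive absolute constants, which may differ between statements.

**Theorem 1.** *Let $d\ge1$, $0<\varepsilon\le1/2$ and $1\le\theta\le(1-\varepsilon)\vartheta(d)$. Put $\alpha=(\varepsilon/\theta)^C$, and let $K\ge1/\alpha$. Then every $\theta$-tight approximation of* (C[1]) *with $K$ real scalar $d\times d$ blocks has size at least $\exp(\alpha K)$.*

*The same holds for real full blocks, with $\pi/2$ in place of $\vartheta(d)$.*

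For real scalar blocks, listing the vertices gives an exact representation of size $2dK\cdot2^K$. So, for fixed $d$ and $\theta$, the least size of a $\theta$-tight approximation of (C[1]) is

$$\text{polynomial in }K\ \text{ if }\theta\ge\vartheta(d),\qquad\qquad2^{\Theta(K)}\ \text{ if }1\le\theta<\vartheta(d).$$

There are two further consequences.

- For large $K$ and any $d$, an approximation of size below $\exp(\sqrt K)$ has tightness factor at least $(1-K^{-c})\min\{\vartheta(d),K^c\}$. Thus the MCT remains asymptotically optimal when $d$ grows like a small power of $K$.
- For fixed $d$, a hierarchy whose $r$-th level has size $\big(K\binom{K+r}{r}\big)^{O(1)}$ needs $r=\Omega(K)$ to improve $\vartheta(d)$ by a fixed amount.

The threshold has a general description. The *Gaussian counterpart* of a random vector $\eta\in\mathbb F^\ell$ is the centered Gaussian vector $g$ with $\mathbb Egg^*=\mathbb E\eta\eta^*$. Over $\mathbb C$ it is taken to be circularly symmetric. Set

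$$\vartheta(\mathcal P)=\sup_\eta\frac{\mathbb E\varphi(\eta)}{\mathbb E\varphi(g)},$$

where $\eta$ takes finitely many values and $\mathbb E\varphi(\eta)>0$.

**Theorem 2.** *Fix a block type $\mathcal P$, real or complex.*

(i) *If the set $\{X:X\succeq P\ \forall P\in\mathcal P\}$ has an LMI representation, then* (C[1]) *has a $\vartheta(\mathcal P)$-tight approximation of size $O_{\mathcal P}(K)$.*

(ii) *If $1\le\theta<\vartheta(\mathcal P)$, there is $\alpha=\alpha(\mathcal P,\theta)>0$ such that, for $K\ge1/\alpha$, every $\theta$-tight approximation of* (C[1]) *has size at least $\exp(\alpha K)$.*

Part (i) is the argument of [1, 2] in general form. Its hypothesis holds for all norm-bounded types [2]. Part (ii) is the new statement.

All our bounds concern LMIs that approximate a whole solution set. They are not bounds on the running time of arbitrary algorithms. We have not tried to optimize $C$.

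## 2. Bounding the size of tight approximations from below

We treat two kinds of functions $f:\mathbb F^\ell\to\mathbb R_+$, homogeneous of degree $p$:

- **(a)** $p=2$ and $f=\varphi$, for a block type consisting of matrices of norm at most 1;
- **(b)** $p=1$, $\ell=1$ and $f(u)=|u|$.

For $\xi\in(\mathbb F^\ell)^K$ put

$$\Phi(\xi)=\Big(\frac1K\sum_kf(\xi_k)\Big)^{2/p},\qquad\mathcal Z[\rho]=\{A=A^*:\ \xi^*A\xi\ge\rho\,\Phi(\xi)\ \ \forall\xi\}.$$

In case (a), the solution set of (C[ρ]) is $K\mathcal Z[\rho]$.

**Main Theorem.** *Let $\eta$ be a random unit vector in $\mathbb F^\ell$ with finitely many values, which span a subspace of dimension $\nu$. Let $g$ be its Gaussian counterpart, and put*

$$\kappa=(\mathbb Ef(\eta))^{2/p},\qquad\gamma=(\mathbb Ef(g))^{2/p}.$$

*Suppose that $\theta\ge1$, $\varepsilon>0$ and $\gamma+\varepsilon\le\kappa/\theta$. Put $\alpha=(\varepsilon/(2\nu))^C$, and let $K\ge1/\alpha$.*

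*Then there is a finite set $\mathcal N\subset\mathcal Z[\theta]$ of positive definite matrices such that every representation of a set $\mathcal Y$ with $\mathcal N\subset\mathcal Y\subset\mathcal Z[1]$ has size at least $\exp(\alpha K)$.*

**Idea and sources.** Let $\eta_1,\eta_2,\dots$ be independent copies of a symmetrized $\eta$. The sum $\sum_rc_r\eta_r$ has the law of $\eta$ if $c$ is a basis vector. It is nearly Gaussian if $c$ is a unit vector with small entries. The scalar version of this contrast is the test used in [7].

We feed this test with Hadamard transforms of short signed lists of variables. For one family of sign strings, the transforms are spread out on average for *every* value of the variables. For a second family, some value of the variables turns all of them into basis vectors. Both families are uniform on every set of at most $\alpha K$ signs, so by [11] a small LMI cannot separate them.

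The Hadamard predicate comes from [12], and flattening by random signs from [13]. The use of a linear code and one of its cosets follows [11]. The construction has size linear in the number of variables, which is why the final exponent is linear in $K$.

**Proof.** Note that $\kappa,\gamma,\varepsilon\le1$. Multiply $\eta$ by an independent uniform element of $\{\pm1\}$ if $\mathbb F=\mathbb R$, or of $\{\pm1,\pm i\}$ if $\mathbb F=\mathbb C$. This preserves $\kappa$, $\gamma$ and $\nu$. Now $\eta$ and $g$, viewed as real vectors, have the same mean and covariance.

Let $q$ be the least power of 2 with

$$q\ge C_0\,\nu^6\varepsilon^{-18},$$

where $C_0$ is a large absolute constant. It suffices to prove the bound $\exp(K/q^{20})$ for $K\ge q^{20}$. Put

$$n=\lfloor K/q^7\rfloor,\qquad N=qn,\qquad T=q^6,$$

so that $(1-1/q)K\le NT\le K$.

### A. From LMIs to matrix factorizations

The *psd rank* of a nonnegative matrix $(M_{ab})$ is the least order of real matrices $U_a,W_b\succeq0$ with $M_{ab}=\mathrm{Tr}(U_aW_b)$. It is subadditive. We use two known facts.

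**Fact 1** (see [14]). *Let $\mathcal Y$ have a representation of size $s$. Take finitely many points $A_a\in\mathcal Y$ and finitely many affine functions $l_b$ that are nonnegative on $\mathcal Y$. Then the matrix $(l_b(A_a))$ has psd rank at most $s+1$.*

To see this, restrict the LMI to the affine hull of its solution set, and compress it to the largest range attained by a solution. It becomes strictly feasible. Conic duality then gives $l_b=\mathrm{Tr}(W_bS)+w_b$ on that hull, with $W_b\succeq0$ and $w_b\ge0$.

A random sign string is *$t$-wise uniform* if any $t$ of its entries are independent uniform signs.

**Fact 2** (Pelleriti and Pokutta [11, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $a$ and $b$ be uniformly distributed on finite sets. Let $\chi(a)$ and $\psi(b)$ be $2D$-wise uniform sign strings of the same length, where $D\ge1$. Suppose that*

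$$M_{ab}=F_b(\chi(a))\in[0,1],$$

*where each $F_b$ is a polynomial of degree at most $D$. For $0<\lambda<1$, obtain $\tilde\psi(b)$ from $\psi(b)$ by flipping each entry independently with probability $(1-\lambda^2)/2$. If $\mathbb EF_b(\tilde\psi(b))\le-\delta<0$, then*

$$\delta\exp\{c_1D(1-\lambda)^{3/2}\}\le c_2\,(\text{psd rank of }M)^2.$$

### B. Two families of sign strings

Index the rows and columns of the $q\times q$ Hadamard matrix by binary vectors, so that $h_{ri}=(-1)^{\langle r,i\rangle}$. Its rows $h_r$ and their negatives form a group $\mathcal H$ under entrywise multiplication. A uniform element of $\mathcal H$ is 3-wise uniform.

Our strings are $N\times q$ arrays. Each position $(j,i)$ will carry a label $v(j,i)\in\{1,\dots,n\}$. Let $\Omega=\{\pm1\}^n\times\mathcal H^N$, and for $\omega=(y,w)\in\Omega$ put

$$\psi(\omega)_{ji}=y_{v(j,i)}\,w_{ji}.$$

For a real array $z$ and $y\in\mathbb F^n$, define $c^j(z,y)\in\mathbb F^q$ by

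$$c^j_r(z,y)=\frac1q\sum_ih_{ri}\,z_{ji}\,y_{v(j,i)}.$$

By orthogonality,

$$\|c^j(z,y)\|_2^2=\frac1q\sum_iz_{ji}^2\,|y_{v(j,i)}|^2.\tag1$$

For sign arrays $z$ this does not depend on $z$, and we denote it by $a_j(y)^2$. Introduce the positive definite diagonal form

$$Q_0(y)=\frac1N\sum_ja_j(y)^2+q^{-2/3}\,\frac{\|y\|_2^2}n.$$

It equals $1+q^{-2/3}$ on $\{\pm1\}^n$.

**Lemma 1.** *There are labels $v(j,i)$ and a sign array $\sigma$ with the following properties.*

(i) *For uniform $\omega\in\Omega$, the string $\psi(\omega)$ is $\lfloor n/(48q^5)\rfloor$-wise uniform. Hence so is the entrywise product $\chi(\omega)=\sigma\psi(\omega)$.*

(ii) *For all $z\in\chi(\Omega)$ and all $y\in\mathbb F^n$,*

$$\frac1N\sum_j\|c^j(z,y)\|_\infty^2\le8q^{-1/3}Q_0(y).$$

*Proof.* Choose all labels and all entries of $\sigma$ independently and uniformly.

(i) Take a nonempty set of $t$ positions. The product of the entries of $\psi(\omega)$ over this set has mean zero unless both of the following hold:

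- the set meets every row of the array in 0 or at least 4 positions;
- every label occurs in the set an even number of times.

The first condition forces $t\ge4$. The number of sets satisfying it is at most

$$\binom N{\lfloor t/4\rfloor}\binom{q\lfloor t/4\rfloor}t\le(4eN/t)^{t/4}(eq/4)^t.$$

The second condition requires a pairing of the positions into pairs with equal labels. Its probability is at most $(t/n)^{t/2}$.

The product of these two bounds is at most $(3q^5t/n)^{t/4}$, which is at most $2^{-t}$ when $t\le n/(48q^5)$. So (i) fails with probability at most $1/8$.

(ii) Put $m_j(y)=\|c^j(\sigma,y)\|_\infty$, which is a seminorm in $y$. For $u\in\{0,\pm1\}^n$, call row $j$ *heavy* if $m_j(u)>q^{-1/3}$.

Fix $u$ with $t\ge1$ nonzero entries. A heavy row has at least two positions whose labels lie in the support of $u$. This has probability at most $q^2t^2/(2n^2)$. Given the labels, Hoeffding's inequality shows that the row is heavy with probability at most $2q\exp(-q^{1/3}/2)$.

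The rows are independent. So the probability that some such $u$ has at least $t$ heavy rows is at most

$$\Big(\frac{2en}t\Big)^t\Big(\frac{eN}t\Big)^t\Big(q^3e^{-q^{1/3}/2}\,\frac{t^2}{n^2}\Big)^t=\big(2e^2q^4e^{-q^{1/3}/2}\big)^t\le4^{-t}.$$

These probabilities sum to at most $1/3$. We can therefore fix $v$ and $\sigma$ so that (i) holds and every $u\in\{0,\pm1\}^n$ has at most $|\mathrm{supp}\,u|$ heavy rows.

Now let $y$ be real, and write

$$y=\int_0^\infty u^\tau\,d\tau,\qquad u^\tau_l=\mathrm{sign}(y_l)\,\mathbf 1\{|y_l|>\tau\}.$$

Then $m_j(u^\tau)\le\min\{1,a_j(y)^2/\tau^2\}$. Let $E_j$ be the set of $\tau$ for which row $j$ is heavy for $u^\tau$, and let $|E_j|$ be its length. We obtain

$$m_j(y)\le\int_0^\infty\min\{q^{-1/3},a_j(y)^2/\tau^2\}\,d\tau+|E_j|=2q^{-1/6}a_j(y)+|E_j|.$$

Moreover,

$$\sum_j|E_j|^2\le\sum_j\int_{E_j}2\tau\,d\tau\le\int_0^\infty2\tau\,|\mathrm{supp}\,u^\tau|\,d\tau=\|y\|_2^2.$$

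Consequently,

$$\frac1N\sum_jm_j(y)^2\le\frac{8q^{-1/3}}N\sum_ja_j(y)^2+\frac{2\|y\|_2^2}{qn}\le8q^{-1/3}Q_0(y).$$

For complex $y$, use $m_j(y)^2\le m_j(\mathrm{Re}\,y)^2+m_j(\mathrm{Im}\,y)^2$. This proves (ii) for $z=\sigma$.

Finally, let $z=\chi(y',w')$. Since $\mathcal H$ is a group, $c^j(z,y)$ is a signed permutation of $c^j(\sigma,y'y)$, where $y'y$ is the entrywise product. Also $Q_0(y'y)=Q_0(y)$. So (ii) holds for $z$ as well. ∎

### C. A finite central limit test

**Lemma 2.** *There are $\ell\times q$ matrices $V_1,\dots,V_T$, whose columns are values of $\eta$, such that*

$$\frac1T\sum_tf(V_te_r)\ge\mathbb Ef(\eta)-\frac1q\qquad\text{for every }r,\tag2$$

$$\frac1T\sum_tf(V_tc)\le\mathbb Ef(g)+\frac1q+O(1)\,(\nu\|c\|_\infty)^{1/3}\qquad\text{whenever }\|c\|_2=1.\tag3$$

*Proof.* In both cases (a) and (b), we have $f(0)=0$ and

$$|f(u)-f(u')|\le\|u-u'\|\,(1+\|u\|+\|u'\|).$$

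Let $V$ have independent columns $\eta_r$ distributed as $\eta$. We first show that, for every unit vector $c$,

$$|\mathbb Ef(Vc)-\mathbb Ef(g)|\le O(1)\,b,\qquad b=(\nu\|c\|_\infty)^{1/3}.\tag4$$

We use Lindeberg's replacement method. Both expectations lie in $[0,1]$, so we may assume $b\le1$.

Work in the span of the values of $\eta$, viewed as a real space of dimension $\nu'\le2\nu$. Let $G$ be a standard Gaussian vector in this space, and put

$$\tau=b/\sqrt{\nu'},\qquad f_\tau(u)=\mathbb Ef(u+\tau G).$$

Then $|f_\tau(u)-f(u)|\le2b(1+\|u\|)$. For a unit direction $w$, Gaussian integration by parts gives

$$|\partial_w^3f_\tau(u)|=\tau^{-2}\big|\mathbb E\big[(\langle w,G\rangle^2-1)\,\partial_wf(u+\tau G)\big]\big|\le5\tau^{-2}(1+\|u\|).$$

In $Vc=\sum_rc_r\eta_r$, replace the $\eta_r$ one at a time by independent copies $g_r$ of $g$. At each step, the Taylor terms of order at most 2 have equal expectations. The sum of the other terms has expected norm at most 1, and $\mathbb E\|g\|^4\le3$. So step $r$ changes $\mathbb Ef_\tau$ by at most $O(1)\tau^{-2}|c_r|^3$.

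The total change is at most $O(1)\nu b^{-2}\|c\|_\infty=O(1)b$. Since $\sum_rc_rg_r$ has the law of $g$, this proves (4).

Now draw $V_1,\dots,V_T$ as independent copies of $V$. Since $\|V\|\le\sqrt q$, the function $c\mapsto f(Vc)$ on the unit sphere is $3q$-Lipschitz and takes values in $[0,2q]$.

Take a $1/(12q^2)$-net of the sphere with at most $(36q^2)^{2q}$ points. At each net point, Hoeffding's inequality shows that the sample mean differs from $\mathbb Ef(Vc)$ by more than $1/(2q)$ with probability at most $2\exp(-q^2/8)$. As $q$ is large, some sample has no such deviation on the net.

For that sample the difference is at most $1/q$ on the whole sphere. This gives (2) and, together with (4), also (3). ∎

### D. The first family gives feasible matrices

Let $M(z)y\in(\mathbb F^\ell)^K$ consist of the $NT$ blocks $V_tc^j(z,y)$, followed by $K-NT$ zero blocks. It is linear in $z$ and linear in $y$. Write $\|\xi\|_{\rm av}^2=\frac1K\sum_k\|\xi_k\|^2$. By (1) and $\|V_t\|\le\sqrt q$,

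$$\|M(z)y\|_{\rm av}^2\le q\cdot\frac1{Nq}\sum_{j,i}z_{ji}^2\,|y_{v(j,i)}|^2.\tag5$$

Fix $z\in\chi(\Omega)$ and $y\in\mathbb F^n$. Abbreviate $a_j=a_j(y)$ and $m_j=\|c^j(z,y)\|_\infty$. By (3) and homogeneity,

$$\Phi(M(z)y)^{p/2}\le\frac1N\sum_j\Big[(\gamma^{p/2}+1/q)\,a_j^p+O(1)\,\nu^{1/3}a_j^{p-1/3}m_j^{1/3}\Big].$$

By Hölder's inequality and Lemma 1(ii), the right-hand side is at most

$$\big(\gamma^{p/2}+O(1)\,\nu^{1/3}q^{-1/18}\big)\,Q_0(y)^{p/2}.$$

For $C_0$ large enough, it follows that

$$\Phi(M(z)y)\le(\gamma+\varepsilon/10)\,Q_0(y).\tag6$$

In both cases (a) and (b),

$$\Phi(\xi)-\Phi(\xi')\le\|\xi-\xi'\|_{\rm av}\,(\|\xi\|_{\rm av}+\|\xi'\|_{\rm av}).$$

Apply this with $\xi'=M(z)y$, and put $\beta=\|\xi-\xi'\|_{\rm av}$. By (5), $\|\xi'\|_{\rm av}^2\le qQ_0(y)$. Hence

$$\Phi(\xi)-\Phi(\xi')\le2\beta\sqrt{qQ_0(y)}+\beta^2\le Q_0(y)/q+2q^2\beta^2.$$

For every sign array $z$, define the positive definite form

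$$Q_z(y,\xi)=(\gamma+\varepsilon/5)\,Q_0(y)+2q^2\,\|\xi-M(z)y\|_{\rm av}^2.$$

Combining the last estimate with (6), we have

$$Q_z(y,\xi)\ge\Phi(\xi)\qquad\text{for all }z\in\chi(\Omega)\text{ and all }y,\xi.\tag7$$

Define the Hermitian matrix $A_z$ by

$$\xi^*A_z\xi=\theta\min_yQ_z(y,\xi),$$

and put $\mathcal N=\{A_z:z\in\chi(\Omega)\}$. These matrices are positive definite, and they lie in $\mathcal Z[\theta]$ by (7).

### E. The second family forces a large size

Let $\mathcal N\subset\mathcal Y\subset\mathcal Z[1]$, and let $\mathcal Y$ have a representation of size $s$.

For $\omega=(y,w)\in\Omega$, put $\xi_\omega=M(\psi(\omega))y$. If $w_j=\pm h_r$, then $c^j(\psi(\omega),y)=\pm e_r$. Using (2) and $NT\ge(1-1/q)K$, we get

$$\Phi(\xi_\omega)\ge\kappa-4/q.\tag8$$

Consider the following polynomial of degree at most 2 in $z$:

$$F_\omega(z)=\frac{Q_z(y,\xi_\omega)-\Phi(\xi_\omega)/\theta}{9q^3}.$$

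Suppose that a sign array $z$ differs from $\psi(\omega)$ in a fraction $\mu$ of the positions. Since $\xi_\omega-M(z)y=M(\psi(\omega)-z)y$, estimate (5) gives

$$Q_z(y,\xi_\omega)\le(\gamma+\varepsilon/5)(1+q^{-2/3})+8q^3\mu.\tag9$$

By (7) and (9), the matrix $\mathbf M_{\omega'\omega}=F_\omega(\chi(\omega'))$ has entries in $[0,1]$.

*Upper bound on the psd rank.* With $z=\chi(\omega')$,

$$9q^3\theta\,\mathbf M_{\omega'\omega}=\big[\xi_\omega^*A_z\xi_\omega-\Phi(\xi_\omega)\big]+\big[\theta Q_z(y,\xi_\omega)-\xi_\omega^*A_z\xi_\omega\big].$$

The first matrix has psd rank at most $s+1$, by Fact 1.

Each entry of the second matrix is the value at $(y,\xi_\omega)$ of a positive semidefinite form that depends only on $z$. The vectors $(y,\xi_\omega)$ lie in a real space of dimension at most $n+2\nu K$, so this number bounds its psd rank.

Altogether, the psd rank of $\mathbf M$ is at most $s+4qK$.

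*Lower bound on the psd rank.* Take $\lambda=1-q^{-4}$, so that each entry is flipped with probability at most $q^{-4}$. By (8) and (9),

$$9q^3\,\mathbb EF_\omega(\tilde\psi(\omega))\le(\gamma+\varepsilon/5)(1+q^{-2/3})+\frac{12}q-\frac\kappa\theta\le-\frac\varepsilon2.$$

By Lemma 1(i), Fact 2 applies with

$$\delta=q^{-4},\qquad D=\lfloor n/(96q^5)\rfloor\ge\frac K{400q^{12}}\ge2.$$

It yields

$$c_2\,(s+4qK)^2\ge q^{-4}\exp\Big(\frac{c_1K}{400\,q^{18}}\Big).$$

Since $K\ge q^{20}$ and $q$ is large, this implies $s\ge\exp(K/q^{20})$. The Main Theorem is proved. ∎

### Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For real scalar blocks, $\varphi(a,b)=2|a^Tb|$ with $a,b\in\mathbb R^d$. Put $d'=\min\{d,\lceil4\theta^2\rceil\}$. Since $\vartheta(d')\ge\sqrt{d'}$, we still have $\theta\le(1-\varepsilon)\vartheta(d')$.

Let $\eta$ be uniform on the vectors $(e_i,\pm e_i)/\sqrt2$ with $i\le d'$. Then $\nu=2d'\le10\theta^2$ and $\kappa=1$. With $G,G'$ independent standard Gaussian vectors in $\mathbb R^{d'}$,

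$$\gamma=\frac{\mathbb E|G^TG'|}{d'}=\frac1{d'}\sqrt{\frac2\pi}\;\mathbb E\|G\|_2=\frac1{\vartheta(d')}.$$

Thus $\kappa/\theta-\gamma\ge\varepsilon/\theta$. The Main Theorem gives the claim after increasing $C$.

For full blocks, $\varphi(a,b)=2\|a\|\|b\|$. The same $\eta$ with $d'=1$ gives $\kappa=1$ and $\gamma=2/\pi$. ∎

**Proof of Theorem 2.** (i) Let $\mathcal Y$ be the set of $A$ for which the system

$$A\succeq\mathrm{Diag}\{X_1,\dots,X_K\},\qquad X_k\succeq P\quad\forall P\in\mathcal P$$

is solvable. It has a representation of size $O_{\mathcal P}(K)$ and lies in $\mathcal X[1]$. It is closed, because $0\preceq X_k\preceq A_{kk}$.

Let $A\notin\mathcal Y$. Separation gives $Z\succeq0$ with

$$\mathrm{Tr}(ZA)<\sum_k\inf\{\mathrm{Tr}(Z_{kk}X):X\succeq P\ \forall P\in\mathcal P\}.$$

Adding a small multiple of $I$, we may assume $Z\succ0$.

The function $\hat\varphi(W)=\sup\{\mathbb E\varphi(\eta):\mathbb E\eta\eta^*=W\}$ is finite, concave and positively homogeneous on $W\succeq0$. Let $X$ be a supergradient at $Z_{kk}$. Then $u^*Xu\ge\varphi(u)$ for all $u$, and $\mathrm{Tr}(Z_{kk}X)=\hat\varphi(Z_{kk})$. So, for a centered Gaussian vector $g$ with covariance $Z$,

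$$\mathbb E\,g^*Ag<\sum_k\hat\varphi(Z_{kk})\le\vartheta(\mathcal P)\sum_k\mathbb E\varphi(g_k).$$

Hence $A\notin\mathcal X[\vartheta(\mathcal P)]$.

(ii) Scale $\mathcal P$ so that its elements have norm at most 1. Choose $\eta$ with $\mathbb E\varphi(\eta)>\theta\,\mathbb E\varphi(g)$. Reweight the values of $\eta$ in proportion to their squared norms, and normalize them to unit length. This leaves the ratio of the two expectations unchanged. Now apply the Main Theorem. ∎

## 3. Applications

### Application I: semidefinite bounds for convex quadratic maximization

For a $K\times K$ matrix $G\succeq0$, let

$$\omega(G)=\max_{\|x\|_\infty\le1}x^TGx.$$

The standard semidefinite relaxation bounds $\omega(G)$ within the factor $\pi/2$ [6]. The MCT recovers this result [3].

Call an LMI $S(G,t,u)\succeq0$, with $S$ jointly affine, a *$\theta$-tight bound on $\omega$* if for every $G\succeq0$:

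- solvability in $u$ implies $t\ge\omega(G)$;
- the LMI is solvable in $u$ whenever $t\ge\theta\,\omega(G)$.

**Corollary 1.** *For fixed $1\le\theta<\pi/2$, every $\theta$-tight bound on $\omega$ has size $2^{\Omega(K)}$.*

*Proof.* Let $G\succ0$. By duality of norms, $\omega(G)\le1/\rho$ holds exactly when $\xi^TG^{-1}\xi\ge\rho\|\xi\|_1^2$ for all $\xi$. So, in case (b), the set

$$\Big\{A:\ \exists G,u:\ S(G,1,u)\succeq0,\ \begin{bmatrix}A&I\\I&G\end{bmatrix}\succeq0\Big\}$$

lies between $K^2\mathcal Z[\theta]$ and $K^2\mathcal Z[1]$. The size of this representation exceeds that of $S$ by $2K$. Apply the Main Theorem with $\eta=\pm1$, for which $\kappa=1$ and $\gamma=2/\pi$. ∎

### Application II: Lyapunov certificates for interval systems

Consider the inequality

$$-I-(A_*+\rho\Xi)^TX-X(A_*+\rho\Xi)\succeq0\qquad\forall(\Xi:|\Xi_{ij}|\le D_{ij}).\tag{L[ρ]}$$

Here the design variable $X$ enters both the nominal part and the perturbation. This additional structure does not permit a better factor.

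**Corollary 2.** *Fix $1\le\theta<\pi/2$. For every large $K$ there is a $4K\times4K$ interval matrix, with Hurwitz center $A_*$ and $K$ uncertain entries, such that every $\theta$-tight approximation of* (L[1]) *has size $2^{\Omega(K)}$.*

*Proof.* Choose $\theta'\in(\theta,\pi/2)$ and put $m=2K$. Let $\mathcal X[\rho]$ be the solution set of (C[ρ]) for the norm-bounded type with $d=1$. Let $\mathcal N\subset\mathcal X[\theta']$ be the set given by the Main Theorem, multiplied by $K$. Choose $0<\beta\le1$ and $R$ so that

$$(1-\theta/\theta')A\succeq2\beta I,\qquad\|A\|+1\le R\qquad\text{for all }A\in\mathcal N.$$

Put

$$\Lambda=\mathrm{Diag}\{1,\dots,m\},\qquad J=\begin{bmatrix}0&-\Lambda\\\Lambda&0\end{bmatrix}.$$

The matrix $J$ has distinct eigenvalues, with eigenvectors $(e_a,\pm ie_a)/\sqrt2$. For symmetric $B$, the matrix $\mathrm{Diag}\{B-RI,\,RI-B\}$ has zero diagonal in this basis. It can therefore be written as $JW(B)-W(B)J$, with $W(B)$ symmetric and affine in $B$.

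Set

$$A_*=-\tfrac{R+1}2I+\lambda J,\qquad X(B)=I+W(B)/\lambda.$$

The matrix $A_*$ is Hurwitz. Let $D_{2k-1,2k}=1$ for $k\le K$, and let all other $D_{ij}$ vanish.

At $X=X(B)$, the left-hand side of (L[ρ]) equals

$$\mathrm{Diag}\big\{B-\rho\,\mathrm{Diag}\{P_1,\dots,P_K\},\ 2RI-B\big\}+O(1/\lambda),$$

where the $P_k$ run over the block type. Fix $\lambda$ so large that the error has norm at most $\beta$ whenever $\|B\|\le R$ and $\rho\le\theta$.

Given a $\theta$-tight approximation $\mathcal Y$ of (L[1]), put

$$\mathcal Y'=\{B+\beta I:\ \|B\|\le R,\ X(B)\in\mathcal Y\}.$$

The first diagonal block shows that $\mathcal Y'\subset\mathcal X[1]$.

Now let $A\in\mathcal N$ and $B=A-\beta I$. At the level $\rho=\theta$, both diagonal blocks are $\succeq\beta I$. So $X(B)$ solves (L[θ]), and hence $X(B)\in\mathcal Y$. Thus $\mathcal N\subset\mathcal Y'$.

Passing from $\mathcal Y$ to $\mathcal Y'$ adds $O(K)$ to the size. The Main Theorem completes the proof. ∎

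## 4. The complex case

The complex MCT [2, 3] has the factor $4/\pi$ for full blocks. The same factor applies to quadratic maximization over the polydisc and to Lyapunov inequalities whose uncertain entries range over discs.

**Corollary 3.** *Fix $1\le\theta<4/\pi$. Each of the following has size $2^{\Omega(K)}$:*

- *every $\theta$-tight approximation of* (C[1]) *with $K$ complex full blocks;*
- *every $\theta$-tight bound on $\max\{x^*Gx:x\in\mathbb C^K,\ \|x\|_\infty\le1\}$ for Hermitian $G\succeq0$;*
- *every $\theta$-tight approximation of the complex version of* (L[1])*, for a suitable system of order $4K$ with $K$ uncertain entries.*

*Proof.* A standard complex Gaussian variable $\zeta$ has $(\mathbb E|\zeta|)^2=\pi/4$. So the vectors $\eta$ used above for full blocks and for case (b) now give $\kappa=1$ and $\gamma=\pi/4$. The Main Theorem was proved over both fields. The reductions of Section 3 carry over with Hermitian matrices in place of symmetric ones. ∎

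For complex data with repeated real or complex scalar blocks of a fixed size, Theorem 2 identifies the threshold as $\vartheta(\mathcal P)$. On (C[1]), the blockwise system of the complex MCT attains this factor with polynomial size, and every fixed smaller factor requires size $2^{\Omega(K)}$.
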